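# Critical Nodes in Interdependent Networks with Probabilistic Cascading Failures: Complexity Beyond NP

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the choice of $k$ nodes in a two-layer interdependent network that minimizes the Conditional Value-at-Risk (CVaR) of its functionality after $S$ stages of cascading failures. Veremyev, Pavlikov, Pasiliao, Thai and Boginski proved that the deterministic problems are NP-complete. We determine the complexity of the decision problems for every fixed number of stages $S\ge1$, cascade depth $S^*\ge S$, rational propagation probability $p\in(0,1)$ and rational confidence level $\alpha\in(0,1)$. For the number of operational nodes, the problem is NP-complete if $S=1$ and $\mathrm{NP}^{\mathrm{PP}}$-complete if $S\ge2$. For the number of connected pairs, it is $\mathrm{NP}^{\mathrm{PP}}$-complete for every $S\ge1$. We then consider approximation. If $\alpha$ is given in binary and $S\ge2$, the gap problem for connected pairs is $\Sigma_2^p$-complete for every factor from $1+1/\mathrm{poly}(n)$ to $n^{1-\zeta}$, where $n$ is the number of nodes and $\zeta\in(0,1)$ is fixed.

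**Keywords** Interdependent networks · Cascading failures · Critical nodes · Conditional Value-at-Risk · Counting complexity · Polynomial hierarchy

## 1 Introduction

Power, communication and transportation systems rely on one another, so the loss of a few components can start a cascade that passes back and forth between them. One way to assess such a system is to ask how much harm an attacker could do by disabling $k$ nodes. Veremyev et al. [24] formalized this question for two coupled networks. Their attacker minimizes one of two quantities, measured after $S$ stages of the cascade:

- $F_1$, the number of nodes that remain operational;
- $F_2$, the number of operational pairs that remain connected within a layer.

When each dependency transmits a failure with probability $p$, the attacker minimizes the CVaR of the chosen quantity at confidence level $\alpha$.

The main theoretical result of [24] is that both deterministic problems are NP-complete for every fixed $S\ge1$ and cascade depth $S^*\ge S$. The authors add that the stochastic problems are therefore NP-complete too. That inference gives hardness, but not membership in NP.

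We classify the stochastic problems for all fixed rational $p,\alpha\in(0,1)$ (Theorem 1):

| | $S=1$ | $S\ge 2$ |
|---|---|---|
| $F_1$ | NP-complete | $\mathrm{NP}^{\mathrm{PP}}$-complete |
| $F_2$ | $\mathrm{NP}^{\mathrm{PP}}$-complete | $\mathrm{NP}^{\mathrm{PP}}$-complete |

The class $\mathrm{NP}^{\mathrm{PP}}$ contains the entire polynomial hierarchy [22]. In three of the four cases, therefore, an exact mixed integer linear programming (MIP) formulation cannot be constructed in polynomial time unless $\mathrm{NP}=\mathrm{PP}$. In those cases it is also $\mathrm{NP}^{\mathrm{PP}}$-hard to find an optimal attack without reporting its value (Corollary 2). For $F_1$ and $S=2$, the added difficulty comes from risk aversion, since the same problem with the expectation in place of CVaR is in NP.

These reductions use exponentially small differences between objective values. Our second result concerns large differences. For $F_2$, $S\ge2$, fixed $p\in(0,1)$ and $\alpha$ given in binary, estimating the optimum within a factor $n^{1-\zeta}$ is $\Sigma_2^p$-hard, and $\Sigma_2^p$ is also an upper bound (Theorem 2).

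### 1.1 Related Previous Work

The closest work is [24]. In a single deterministic network, minimizing pairwise connectivity is NP-hard, even approximately [1,2]. Hosteins and Scatamacchia [9] proved NP-hardness for a stochastic variant on trees. Nabli et al. [14] obtained completeness at higher levels of the polynomial hierarchy for critical node games with opposing players. Our problems have only one decision maker.

The propagation rule is the independent cascade model of Kempe et al. [11]. Computing the expected cascade size is #P-hard [4], already for three stages [15]. Tail objectives are studied by Zhang et al. [25], who also treat one-way bipartite networks, and by Simpson et al. [18], who prove #P-hardness and inapproximability results. Maehara [13] proved NP-hardness of approximating CVaR for general stochastic submodular utilities. Many reliability quantities are #P-hard as well [3,16,23]. These results do not determine the complexity of the problems in the table. For that we reduce from E-MAJSAT, introduced by Littman et al. [12].

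Several of our tools are classical: the consistency graph of [5], polynomial interpolation [23], the splitting of a union according to its first event (as in [10]), and the hashing method of Sipser and Stockmeyer [19,21]. Goerigk et al. [7] turn CVaR into an expectation by adding a scenario of probability $\alpha$. We adapt that idea to independent arcs that all have the same probability.

## 2 Critical Nodes under Risk Aversion: Basic Model

We use the model of [24]. An interdependent network has two undirected layers $(V_1,E_1)$ and $(V_2,E_2)$, with $n$ nodes in total, and a set of directed *arcs*, each joining nodes of different layers. If $(u,v)$ is an arc, then $v$ *depends on* $u$. The *depth of cascade* $S^*$ is the largest finite distance in the digraph of arcs.

**Definition 1 (Cascade)** Each arc is *live* independently with probability $p$. Given an *attack* $C\subseteq V_1\cup V_2$, a node *fails* if it can be reached from $C$ along at most $S$ live arcs. All other nodes are *operational*.

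The *loss* $L$ of an attack is either $F_1$, the number of operational nodes, or $F_2$, the number of pairs joined within a layer by a path of operational nodes. Write $q=1-p$ and $\beta=1-\alpha$.

**Definition 2 (CVaR [17])**
$$\mathrm{CVaR}_\alpha(L)=\min_{\eta}\Big\{\eta+\frac1\beta\,\mathbb E(L-\eta)^+\Big\}.\tag{1}$$

The minimum is attained at a value of $L$, and $\alpha=0$ gives the expectation. Let $\mathrm{val}(C)$ be the CVaR of the loss of $C$, and let $\mathrm{OPT}=\min_{|C|\le k}\mathrm{val}(C)$.

For every random variable $w\in[0,1]$ with $\mathbb Ew=\beta$, the inequality $(L-\eta)^+\ge w(L-\eta)$ gives
$$\mathrm{CVaR}_\alpha(L)\ge \mathbb E[wL]/\beta.\tag{2}$$
In particular, $\mathrm{CVaR}_\alpha(L)\ge\mathbb EL$. We also use Hoeffding's inequality [8]: a sum of at most $N$ independent indicators differs from its mean by more than $t$ with probability at most $2e^{-2t^2/N}$.

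## 3 Computational Complexity

The decision problems for the losses $F_1$ and $F_2$ are the following.

**CNPIN-1SD / CNPIN-2SD**

**INSTANCE:** An interdependent network with depth of cascade $S^*$, a positive integer $k$, and a rational number $D$.

**QUESTION:** Is $\mathrm{OPT}\le D$?

Completeness refers to polynomial-time many-one reductions. Implicit constants may depend on the fixed parameters.

**Theorem 1** *Fix integers $1\le S\le S^*$ and rationals $p\in(0,1]$ and $\alpha\in(0,1)$.*

*(a) If $p=1$, both problems are NP-complete. If $S=1$, CNPIN-1SD is NP-complete.*

*(b) If $p<1$ and $S\ge2$, CNPIN-1SD is $\mathrm{NP}^{\mathrm{PP}}$-complete.*

*(c) If $p<1$, CNPIN-2SD is $\mathrm{NP}^{\mathrm{PP}}$-complete. This also holds for $\alpha=0$.*

The case $p=1$ is the result of [24].

The *$\tau$-gap problem* asks us to distinguish $\mathrm{OPT}\le D$ from $\mathrm{OPT}>\tau(n)D$, where $D>0$. We say that it is in $\Sigma_2^p$ if some language in $\Sigma_2^p$ contains all instances of the first kind and none of the second.

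**Theorem 2** *Fix integers $2\le S\le S^*$ and $b\ge1$, a rational $p\in(0,1)$, and $\zeta\in(0,1)$. Let $\alpha\in(0,1)$ be a rational given in binary as part of the input. If $1+n^{-b}\le\tau(n)\le n^{1-\zeta}$ for large $n$, then the $\tau$-gap problem for $F_2$ is $\Sigma_2^p$-complete.*

This section proves the upper bounds and Theorem 1(a). The remaining lower bounds are proved in Sections 4 and 5.

### 3.1 Upper bounds

**Proposition 1** *The following hold even if $\alpha$ is part of the input.*

*(a) Both decision problems are in $\mathrm{NP}^{\mathrm{PP}}$. In the cases of Theorem 1(a), they are in NP.*

*(b) For both losses and every fixed $b$, the $(1+n^{-b})$-gap problem is in $\Sigma_2^p$.*

**Proof** (a) Let $B$ be the denominator of $p$. Give each arc a uniform label in $\{1,\dots,B\}$, and make it live if the label is at most $pB$. Let $\mathcal N$ be the number of labelings. For an integer $\eta\ge0$, let $f(C,\eta)$ be the sum of $(L-\eta)^+$ over all labelings. Then $f\in\#\mathrm P$, and
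$$\mathrm{val}(C)=\min_{\eta\in\{0,\dots,n^2\}}\Big\{\eta+\frac{f(C,\eta)}{\beta\mathcal N}\Big\}.$$
We guess $C$ and $\eta$ and compute $f$ by binary search with a PP oracle.

If $p=1$, the loss is deterministic and easy to compute. If $S=1$, nodes fail independently, and the distribution of $F_1$ is obtained by multiplying $n$ linear generating polynomials. No oracle is needed in these cases.

(b) Guess $C$ and an integer $\eta\in[0,D]$, and put $t=(D-\eta)\beta\mathcal N$. It suffices to give a $\Sigma_2^p$ test that accepts when $f\le t$ and rejects when $f>(1+n^{-b})t$. If $t<1$, test whether $f=0$.

Otherwise write $f=|Z|$, where $Z\subseteq\{0,1\}^s$ is recognizable in polynomial time. Choose a polynomially bounded $j$ with $(1+n^{-b})^j\ge4(js+1)$, and an integer $u$ with $2t^j\le2^u<4t^j$. Accept if there are $js+1$ linear maps $\mathbb F_2^{js}\to\mathbb F_2^u$ such that each point of $Z^j$ is separated from all the other points by one of the maps. For given maps, this condition is in coNP.

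If $f\le t$, a random map fails for a given point with probability at most $1/2$, so suitable maps exist by the union bound. Conversely, acceptance implies $f^j\le(js+1)2^u$, and hence $f\le(1+n^{-b})t$. □

**Remark 1** Let $S=2$, and let $d_u$ be the number of arcs from $C$ to $u$. A node $v\notin C$ is operational with probability $q^{d_v}\prod_u(q+pq^{d_u})$, where $u$ ranges over the nodes outside $C$ on which $v$ depends. So CNPIN-1SD is in NP for $S=2$ and $\alpha=0$, in contrast with Theorem 1(b).

### 3.2 Restricting the attacker

Every node can be attacked at unit cost. The following construction confines optimal attacks to a prescribed family.

**Definition 3 (Frame)** Let $\Lambda$ be an auxiliary $d$-regular graph with $d\ge1$, and let $W$ be a positive integer. The *frame* consists of:

- a *control* in layer 1 for each vertex of $\Lambda$;
- for each edge of $\Lambda$, $W$ *counters* in layer 2, each depending on the two corresponding controls;
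- a separate directed path of $S^*$ arcs alternating between the layers, called the *tail*.

For the loss $F_2$, each counter is also joined by an edge to a private partner that has no arcs. The frame has no other edges. An attack is *valid* if it consists of $k$ controls that are independent in $\Lambda$.

We may add further nodes, called the *body*. The only connections between frame and body will be arcs from controls into the body. Directed paths outside the tail will have at most $S$ arcs, so the depth of cascade is exactly $S^*$. Let $U$ be an upper bound on the loss contributed by the controls, the tail and the body.

**Lemma 1** *Let $p\in(0,1]$, and put*
$$W=\Big\lceil\frac{2(U+k+1)}{p^2}+\frac{4|E(\Lambda)|}{\beta^2p^4}\Big\rceil,\qquad \mu=W(|E(\Lambda)|-pdk),\qquad D_1=\mu+U+\frac{Wp^2}{2}.$$
*Every valid attack has value at most $D_1$. Every other attack of size at most $k$ has value at least $D_1+1$.*

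**Proof** Suppose an attack contains $k'$ controls that span $e'$ edges of $\Lambda$. The expected number of counters reached from them by a live arc is $W(pdk'-p^2e')$.

For an invalid attack this is at most $W(pdk-p^2)$. Direct attacks on counters or partners reduce the loss by at most $k$ more. Therefore $\mathrm{val}(C)\ge\mathbb EL\ge\mu+Wp^2-k\ge D_1+1$.

For a valid attack, the number $X$ of operational counters has mean $\mu$ and variance at most $W|E(\Lambda)|$, and $L\le U+X$. Taking $\eta=U+\mu$ in (1) gives
$$\mathrm{val}(C)\le U+\mu+\sqrt{W|E(\Lambda)|}/\beta\le D_1.\qquad\square$$

**Corollary 1** *Theorem 1(a) holds.*

**Proof** Independent Set is NP-complete on cubic graphs [6]. Apply Lemma 1 to such a graph, with an empty body and $D=D_1$. Membership follows from Proposition 1. □

## 4 Hardness Results: Exact Setup

From now on $0<p<1$. In this section $W$ is always chosen as in Lemma 1.

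### 4.1 Encoding a counting problem

E-MAJSAT asks, for a Boolean formula $\varphi(x,y)$, whether some $x$ makes $\varphi$ true for more than half of all $y$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [12].

Let $\chi(x,y)$ be a circuit of AND, OR and NOT gates of fan-in at most two, with $x\in\{0,1\}^m$, $y\in\{0,1\}^\ell$ and $m,\ell\ge1$. Put
$$N(x)=|\{y:\chi(x,y)=1\}|,\qquad N_0=2^{\ell-1}.$$
Taking $\chi=\neg\varphi$ shows that it is $\mathrm{NP}^{\mathrm{PP}}$-hard to decide whether $N(x)<N_0$ for some $x$.

Let $\Lambda$ be the disjoint union of $m$ copies of $K_{d,d}$, each with sides numbered 0 and 1, and let $k=md$. A valid attack consists of one whole side $x_i$ of each copy $i$, and we identify it with $x\in\{0,1\}^m$. By Lemma 1, all optimal attacks are valid, so we analyze only valid attacks in this section.

**Definition 4 (Switch)** A *switch* is a body node in layer 2 that depends on $a_0$ controls from side 0 and $a_1$ controls from side 1 of a single copy $i$, and on nothing else. Its *exponent* under $x$ is $a_{x_i}$.

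Switches fail independently. A switch $v$ of exponent $a$ is operational with probability $\pi_v(x)=q^a$, which is a function of at most one variable. Exponent 0 is allowed. We always take $d$ to be the largest exponent used.

We next build a graph $\Gamma$ whose vertices are partial assignments to the wires of $\chi$. Each input has a group of two vertices, one for each value. Each gate has a group with one vertex for each row of its truth table; for the output gate we keep only the accepting rows. Vertices in different groups are adjacent if they are consistent. Let $r\ge3$ be the number of groups. The $r$-cliques then correspond bijectively to the accepted pairs $(x,y)$.

Let $v_{i,0},v_{i,1}$ be the two vertices for $x_i$. Attach pendant vertices so that these two have equal degree, for every $i$. This creates no $r$-clique. Let $A$ be the final vertex set and $h=|A|$.

For a constant $\sigma\in(0,1/20]$ specified below, let $\varepsilon$ be the largest power of $q$ with
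$$h^22^h\varepsilon\le\sigma.\tag{3}$$
The *core* has one switch for each $v\in A$, with $\pi_v(x)=\varepsilon^2$ if $v=v_{i,1-x_i}$ for some $i$, and $\pi_v(x)=\varepsilon$ otherwise. The exponents are $O(h)$.

Let $M\subseteq A$ be the set of operational core switches, and let $e(M)$ be the number of edges of $\Gamma$ inside $M$. Let $P(x)$ be the probability that $M$ is an $r$-clique. A given $r$-clique that agrees with $x$ equals $M$ with probability between $\varepsilon^r(1-h\varepsilon)$ and $\varepsilon^r$. Any other $r$-clique, and any set of more than $r$ vertices, equals $M$ with probability at most $\varepsilon^{r+1}$. Hence
$$\big|P(x)/\varepsilon^r-N(x)\big|\le\frac1{10},\qquad h^2\Pr(|M|>r)\le\sigma\varepsilon^r.\tag{4}$$

**Definition 5 (Encoding)** A network with the above frame, together with a threshold $D$, *encodes* $\chi$ if:

- (E1) $\mathrm{val}(x)\le D$ if and only if $N(x)<N_0$;
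- (E2) $\mathrm{val}(x)<\mathrm{val}(x')$ whenever $N(x)\le N_0-Kh^2$ and $N(x')=N_0-1$.

Here $K\ge1$ is a constant that depends only on $p$ and $\alpha$.

All arcs have the same probability, so other numerical coefficients must be assembled from powers of $p$ and $q$.

**Lemma 2** *Let $\delta\in(0,1/2]$ be rational.*

*(a) For $\rho\in\{p,q\}$ and rational $c\ge0$, some sum of at most $c+O(\log(1/\delta))$ powers $\rho^a$ lies in $[c-\delta,c]$.*

*(b) For rational $t\in(0,1)$, some product of $O(\log(1/\delta))$ factors $1-q^a$ lies in $[t,t+\delta]$.*

*All exponents are nonnegative integers of order $O(\log(1/\delta))$. They can be found in time polynomial in the input length and, in (a), in $c$.*

**Proof** (a) Start with $\lfloor c\rfloor$ terms equal to 1. While the remainder $z$ exceeds $\delta$, subtract the largest power not exceeding $z$. This power is at least $\rho z\ge\rho\delta$, so the remainder decreases geometrically.

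(b) Start with $z=1$. While $z-t>\delta$, multiply $z$ by $1-q^a$, where $a\ge1$ is least with $zq^a\le z-t$. We have $zq^a\ge q(z-t)$, trivially if $a=1$ and by minimality otherwise. Thus $q^a\ge q\delta$, and $z-t$ stays nonnegative and is multiplied by at most $p$. □

*Calibration switches* for $(t,\delta)$ are switches with the constant exponents given by part (b). We write $H$ for the number of them that are operational, and $\tilde\alpha=\Pr(H=0)\in[t,t+\delta]$.

### 4.2 The number of operational nodes

The idea is to fix the part of the loss distribution above a certain level, up to a negligible error, and to place the $r$-cliques at that level. CVaR then detects whether the cliques have enough probability to fill the rest of the upper tail.

**Proposition 2** *For $F_1$, $S\ge2$ and $\alpha\in(0,1)$, an encoding of $\chi$ can be constructed in polynomial time.*

**Proof** *Construction.* Take $\sigma=\alpha\beta p^2/20$, and put
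$$\alpha^*=\frac{\alpha}{1-(N_0-\frac12)\varepsilon^r}.$$
By (3) and $N_0\le2^h$, we have $\alpha<\alpha^*<1$. The body contains the core and calibration switches for $(\alpha^*,\alpha\varepsilon^r/10)$. Let $R$ be a positive multiple of the denominator of $q$, chosen below. Add the following *leaves* in layer 1:

- for each edge $uv$ of $\Gamma$, $R$ leaves depending on $u$ and $v$;
- for each $v\in A$, $Rq(h-\deg v)$ leaves depending only on $v$;
- for each calibration switch, $R\lceil h^2/p\rceil$ leaves depending only on that switch.

Let $I_v$ indicate that the switch $v$ is operational. Given the states of the switches, a leaf is operational with probability $\prod_v(q+pI_v)$, taken over the switches on which it depends. Summing over all nodes, we obtain
$$\hat L:=\frac{L-c_0}{R}=Y+\omega H+\nu,\qquad Y=\Big(pqh+\frac1R\Big)|M|+p^2e(M).$$
Here $c_0$ is an explicit constant independent of $x$, $\omega=p\lceil h^2/p\rceil+1/R\ge h^2$, and $\nu$ has conditional mean zero given the switches.

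Given the switches, the leaves and counters are independent. By the formula for $W$, there are at most $RT$ of them, where $T$ is polynomially bounded and does not depend on $R$. Hoeffding's inequality and $|\nu|\le T$ give
$$\xi:=\mathbb E\big(|\nu|-p^2/2\big)^+\le2T\exp\big(-Rp^4/(2T)\big).$$
Choose a polynomially bounded $R$ that makes the right side at most $\alpha p^2\varepsilon^r/20$.

*The upper tail.* We have $0\le Y\le h^2$, since $pq+p^2/2\le1/2$ and $h\ge2$. Put
$$y^*=(pqh+1/R)\,r+p^2\binom r2\in[p^2,h^2].$$
If $M$ is an $r$-clique, then $Y=y^*$. For every other $M$ with $|M|\le r$, we have $Y\le y^*-p^2$.

The mean of $Y$ does not depend on $x$. Indeed, changing $x_i$ swaps the probabilities of $v_{i,0}$ and $v_{i,1}$. Both are adjacent to all $v_{j,0},v_{j,1}$ with $j\ne i$, and they have equally many other neighbors, each with probability $\varepsilon$. Consequently the quantities
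$$\Delta=\mathbb E\big[(Y+\omega H-y^*)\mathbf 1_{H\ge1}\big]=(1-\tilde\alpha)(\mathbb EY-y^*)+\omega\,\mathbb EH,\qquad D_0=y^*+\Delta/\beta$$
are independent of $x$ and computable in polynomial time.

Let $\Omega$ be the event that $H\ge1$ or $M$ is an $r$-clique. On $\Omega$ we have $Y+\omega H\ge y^*$. By (4) and the choice of $\tilde\alpha$,
$$\Pr(\Omega)-\beta=\alpha-\tilde\alpha(1-P(x))=\alpha^*\varepsilon^r\big(N(x)-N_0+\tfrac12+\theta\big),\qquad|\theta|\le\tfrac15.\tag{5}$$

*Lower bound.* Since $\Pr(H\ge1)\le\beta$, there is a function $w\in[0,1]$ of the switch states such that $w=1$ on $\{H\ge1\}$, $\mathbb Ew=\beta$, and $\mathbb E[w\mathbf 1_{\Omega^c}]=(\beta-\Pr(\Omega))^+$. As $\mathbb E[w\nu]=0$, inequality (2) yields
$$\mathrm{CVaR}_\alpha(\hat L)\ge D_0-\frac{h^2}{\beta}\big(\beta-\Pr(\Omega)\big)^+.\tag{6}$$

*Upper bound.* Take $\eta=y^*-p^2/2$. Considering separately $\Omega$, $\Omega^c\cap\{|M|\le r\}$ and $\Omega^c\cap\{|M|>r\}$, we get the pointwise inequality
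$$(\hat L-\eta)^+\le(\hat L-\eta)\mathbf 1_\Omega+h^2\mathbf 1_{|M|>r}+(|\nu|-p^2/2)^+.$$
The right side has expectation at most $\Delta+\frac{p^2}2\Pr(\Omega)+\alpha p^2\varepsilon^r/10$. If $N(x)<N_0$, then (1), (5) and $\alpha^*\ge\alpha$ give
$$\mathrm{CVaR}_\alpha(\hat L)\le D_0-\frac{\alpha p^2\varepsilon^r}{2\beta}\Big(N_0-N(x)-\frac9{10}\Big).\tag{7}$$

*The threshold.* We have $\mathrm{val}(x)=c_0+R\cdot\mathrm{CVaR}_\alpha(\hat L)$. Set
$$D=c_0+R\Big(D_0-\frac{\alpha p^2\varepsilon^r}{20\beta}\Big).$$
If $N(x)<N_0$, then (7) gives $\mathrm{val}(x)\le D$. If $N(x)\ge N_0$, then (5) and (6) give $\mathrm{CVaR}_\alpha(\hat L)\ge D_0$, so $\mathrm{val}(x)>D$. This proves (E1).

For (E2), take $K=3/(\alpha p^2)$. The bound (6) for $x'$ is at least $D_0-h^2\varepsilon^r/\beta$, while the bound (7) for $x$ is strictly smaller than this number. □

### 4.3 The number of connected pairs

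With one stage, nodes fail independently, so the counting must be done by connectivity. We first encode $N(x)$ in an expectation.

**Lemma 3** *Take $\sigma=1/20$. In polynomial time one can construct a body made of switches and edges between them, and rationals $c_0$ and $\kappa>0$, such that the number $Y$ of connected operational pairs in the body satisfies*
$$\big|\mathbb EY-c_0-\kappa\varepsilon^rN(x)\big|\le\kappa\varepsilon^r/5\qquad\text{for all }x.$$

**Proof** A *test* consists of disjoint sets $A_1,A_2$ of switches and a set of *cross pairs* in $A_1\times A_2$. Let $Z_i$ be the number of operational members of $A_i$. The value of the test is
$$t(x)=\mathbb E\big[Z_1Z_2\,\mathbf 1\{\text{no cross pair has both ends operational}\}\big].$$
A *literal* is $x_i$ or $1-x_i$, and a *guard* is a product of at most two literals. A *quadratic* is an explicitly computed multilinear polynomial in $x$ of degree at most two.

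*Step 1: $P$ is a linear combination of tests.* Let $\mathcal R$ be the multiset consisting of the edges of $\Gamma$ and $h^2-\deg v$ copies of each singleton $\{v\}$. The number of members of $\mathcal R$ that meet $M$ is
$$u(M)=h^2|M|-e(M)\in\{0,\dots,h^3\}.$$
Since $0\le e(M)<h^2$, the set $M$ is an $r$-clique exactly when $u(M)=h^2r-\binom r2$. Lagrange interpolation at the distinct points $p^0,\dots,p^{h^3}$ therefore expresses $P(x)$ as a linear combination of the functions $\mathbb E\,p^{ju(M)}$, $0\le j\le h^3$. The coefficients are rationals of polynomial length.

Fix $j$. Let $A_1$ be a copy of the core. For each member of $\mathcal R$, put $j$ switches of exponent 1 in $A_2$, and pair each of them with every vertex of that member. The probability that no cross pair has both ends operational is $\mathbb E\,p^{ju(M)}$.

For $a,a'\in\{0,1\}$, let $t_{aa'}$ be the value of this test after adding $a$ switches of exponent 0 to $A_1$ and $a'$ such switches to $A_2$, with no new cross pairs. The factor $Z_1Z_2$ becomes $(Z_1+a)(Z_2+a')$, so
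$$\mathbb E\,p^{ju(M)}=t_{11}-t_{10}-t_{01}+t_{00}.$$

*Step 2: all coefficients can be made negative.* List the cross pairs of a test as $(u_1,v_1),(u_2,v_2),\dots$. Splitting according to the first pair with both ends operational gives
$$t(x)=\mathbb E[Z_1Z_2]-\sum_j\pi_{u_j}(x)\pi_{v_j}(x)\,t^{(j)}(x).$$
Here the test $t^{(j)}$ retains only the first $j-1$ cross pairs and gives $u_j$ and $v_j$ exponent 0.

The function $\mathbb E[Z_1Z_2]$ is a quadratic. Each product $\pi_{u_j}\pi_{v_j}$ is a nonnegative function of at most two variables, and hence a nonnegative combination of guards. Apply the identity once to each term from Step 1 that has a positive coefficient. We obtain
$$P(x)=Q(x)-\sum_jc_j\gamma_j(x)t_j(x),\tag{8}$$
with a quadratic $Q$ and polynomially many rationals $c_j>0$, guards $\gamma_j$ and tests $t_j$.

*Step 3: realizing a negative term.* Given a test $t$, a guard $\gamma$ and an integer $a\ge2$, build the following graph on new switches. Make $A_1$ and $A_2$ cliques, and add the cross pairs as edges. Add $a$ further switches, each adjacent to all other nodes of this graph. For each literal $\lambda$ of $\gamma$, one of the further switches has exponent $\lambda(x)\in\{0,1\}$. The remaining ones have exponent 1. All $a$ of them fail with probability $p^a\gamma(x)$.

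Let $Z$ be the number of operational nodes in this graph. They are all mutually connected unless the $a$ further switches fail and no cross pair has both ends operational. In that case exactly $Z_1Z_2$ pairs are disconnected. The expected number of connected pairs is therefore
$$\mathbb E\binom Z2-p^a\gamma(x)t(x).$$
The first term is a quadratic, being the sum of $\pi_u\pi_v$ over all pairs of nodes.

Choose a rational $\kappa>0$ of polynomial length such that $\kappa c_j\le p^2$ for all $j$ and all coefficients of $\kappa Q$ have absolute value at most 1. Use Lemma 2(a) to approximate each $\kappa c_j$ from below by a sum of powers $p^a$; necessarily $a\ge2$. Build one graph for each power. Test values are polynomially bounded, so polynomially many bits of precision make the total expectation equal to
$$\kappa P(x)-\kappa Q(x)+Q'(x)$$
within $\kappa\varepsilon^r/20$. Here $Q'$ is the sum of the terms $\mathbb E\binom Z2$. The coefficients of $\kappa Q-Q'$ are polynomially bounded in absolute value.

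*Step 4: canceling the quadratic.* We add disjoint edges with total expectation close to $\kappa Q-Q'$ plus a constant. For literals $\lambda,\lambda'$, an isolated edge between switches of exponents $a+1-\lambda$ and $1-\lambda'$ contributes
$$q^a(q+p\lambda)(q+p\lambda').$$
For each term $cx_ix_j$ of $\kappa Q-Q'$ with $i\ne j$, take $\lambda=x_i$. Take $\lambda'=x_j$ if $c>0$, and $\lambda'=1-x_j$ otherwise. Expanding $|c|/p^2$ in powers of $q$ realizes the term to the desired precision, plus an explicitly known affine function.

The remaining linear terms, including those just created, are treated in the same way. We use edges with exponents $a+1-\lambda$ and 0, which contribute $q^a(q+p\lambda)$. All coefficients are polynomially bounded, so polynomially many edges suffice for a total error of at most $\kappa\varepsilon^r/20$.

Thus $|\mathbb EY-c_0-\kappa P(x)|\le\kappa\varepsilon^r/10$ for an explicit $c_0$. The lemma follows from (4). □

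**Proposition 3** *For $F_2$, $S\ge1$ and $\alpha\in[0,1)$, an encoding of $\chi$ can be constructed in polynomial time.*

**Proof** It suffices to obtain, for an explicit constant $c_1$,
$$\big|\mathrm{val}(x)-c_1-\kappa\varepsilon^rN(x)\big|\le\tfrac3{10}\kappa\varepsilon^r.\tag{9}$$
Then $D=c_1+\kappa\varepsilon^r(N_0-\frac12)$ gives (E1), and (E2) holds with $K=1$. For $\alpha=0$, the body of Lemma 3 gives $\mathrm{val}(x)=\mu+\mathbb EY$, and (9) follows.

Suppose $\alpha>0$. Let $U_0$ be the number of node pairs in that body, so that $0\le Y\le U_0$. Add calibration switches for $(\alpha,2^{-j})$, with $j$ chosen below. Make each of them the center of a star with $s$ new switches of exponent 0. A star contributes $R=\binom{s+1}2$ pairs if its center is operational, and none otherwise. Hence
$$L=Y+RH+X,$$
where $X$ is the number of operational counters. The variables $Y$, $H$ and $X$ are independent.

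For $R\ge4U_0$ there are at most $RT$ counters, where $T$ is polynomial in $j$ and the size of $\chi$ and does not depend on $R$. Choose the least $s$ with $R\ge\max\{4U_0,8Tj\}$. Hoeffding's inequality gives
$$\xi:=\mathbb E(|X-\mu|-R/4)^+\le2RTe^{-j}.$$

Put $v(x)=\mu+\mathbb EY+R\,\mathbb EH/\beta$. In (2), let $w=1$ on $\{H\ge1\}$ and $w=(\tilde\alpha-\alpha)/\tilde\alpha$ on $\{H=0\}$. This gives $\mathrm{val}(x)\ge v(x)$.

For the other direction, take $\eta=\mu+R/2$. Since $0\le Y\le R/4$,
$$(L-\eta)^+\le(L-\eta)\mathbf 1_{H\ge1}+(|X-\mu|-R/4)^+.$$
Taking expectations and using (1),
$$\mathrm{val}(x)\le v(x)+\frac{(\tilde\alpha-\alpha)(R/2-\mathbb EY)+\xi}{\beta}\le v(x)+\frac{2^{-j}R+2RTe^{-j}}\beta.$$
The last fraction is at most $2^{-j}$ times a polynomial in $j$ and the size of $\chi$. A polynomially bounded $j$ makes it at most $\kappa\varepsilon^r/10$. Together with Lemma 3, this proves (9). □

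**Proof of Theorem 1** Part (a) is Corollary 1. For (b) and (c), membership is Proposition 1(a). In the networks of Propositions 2 and 3, all optimal attacks are valid. By (E1), $\mathrm{OPT}\le D$ if and only if $N(x)<N_0$ for some $x$. □

The hardness remains when no threshold is supplied and no objective value is requested.

**Corollary 2** *In cases (b) and (c) of Theorem 1, every language in $\mathrm{NP}^{\mathrm{PP}}$ can be decided in polynomial time with one call to an oracle that returns an optimal attack.*

**Proof** Given $\chi$, form a circuit $\chi'$ with one extra decision bit $x_0$ and $j$ extra counted bits. Its threshold is $N_0'=2^jN_0$. If $x_0=1$, it evaluates $\chi$ and ignores the extra counted bits, so its count is $2^jN(x)$. If $x_0=0$, it accepts when the first counted bit and at least one other counted bit equal 1, so its count is $N_0'-1$.

The parameter $h$ of $\chi'$ is polynomial in $j$ and the size of $\chi$. We can therefore choose a polynomially bounded $j$ with $2^j\ge Kh^2$, and encode $\chi'$.

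If $N(x)\ge N_0$ for all $x$, then (E1) shows that every optimal attack has $x_0=0$. Otherwise some attack with $x_0=1$ has count at most $N_0'-2^j$, and (E2) shows that every optimal attack has $x_0=1$. □

## 5 Hardness Results: Approximate Setup

When $\beta$ is very small, CVaR behaves like an opponent who may keep a limited number of switches operational. We arrange that this opponent can keep a long chain connected exactly when a formula is satisfiable. The counters of the frame would add a large constant to the loss, so we replace them by paths.

**Proposition 4** *Under the assumptions of Theorem 2, the $n^{1-\zeta}$-gap problem for $F_2$ is $\Sigma_2^p$-hard.*

**Proof** Given a CNF formula $\varphi(x,y)$ with one to three literals per clause, it is $\Sigma_2^p$-complete to decide whether $\varphi(x,\cdot)$ is unsatisfiable for some $x$ [20]. Let $x$ have $m\ge1$ bits, and let $r$ now denote the total number of variables. Add the clause $z\vee\neg z$ for every variable $z$. Let $g\ge r$ be the resulting number of clauses. By repeating clauses, we may assume that $g$ exceeds any given constant. Put
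$$\varepsilon=q^{g^2},\qquad \alpha=1-\varepsilon^r,\qquad d=2g^2,\qquad k=md,\qquad T=g^{\lceil26/\zeta\rceil}.$$

*Construction.* Take the controls of $\Lambda$ from Section 4.1, and the tail. Add the following.

- For each edge of $\Lambda$, add an undirected path of $T$ nodes in layer 2. Every node of the path depends on the two controls of that edge.
- For each of the $2r$ literals, add a switch. Under a valid attack $x$, it is operational with probability $\varepsilon^2$ if it is a false literal of an $x$-variable, and with probability $\varepsilon$ otherwise.
- Add a chain of $gT$ *columns* in layer 1, running through the list of clauses $T$ times. A column has one node for each literal of its clause, depending only on the switch of that literal. Consecutive columns are completely joined by edges.

The depth of cascade is $S^*$, and $\alpha$ has polynomial length. Since $k\le2g^3$ and $|E(\Lambda)|\le4g^5$, we have $T\le n\le g^6T$ for large $g$. Set $D=4g^5n$.

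*Suppose $\varphi(x,\cdot)$ is satisfiable for every $x$.* Consider first an invalid attack. The graph $\Lambda$ has exactly $dk$ edges, so some edge has neither end attacked. Its path loses at most $k$ nodes, and retains a segment with at least $(T-k)/(k+1)\ge T/g^4+1$ nodes. The loss is always at least $T^2/(2g^8)$.

For a valid attack $x$, choose a satisfying $y$. With probability $\varepsilon^r=\beta$, the switches of all $r$ true literals are operational. Every column then contains an operational node, so the loss is at least $\binom{gT}2$. Applying (2) to the indicator of this event, and combining the two cases, we get
$$\mathrm{OPT}\ge\frac{T^2}{2g^8}\ge\frac{n}{8g^{25}}\,D>n^{1-\zeta}D.$$
The last step uses $n^\zeta\ge g^{26}$.

*Suppose $\varphi(x,\cdot)$ is unsatisfiable for some $x$.* Use the valid attack $x$. Let $M$ be the set of literals with operational switches, and put $s=g^4$. We exclude three events.

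1. *The set $M$ meets every clause.* Because of the added clauses, either $|M|>r$ or $M$ is a satisfying assignment, which must disagree with $x$. This has probability at most $4^r\varepsilon^{r+1}$.
2. *Some path has $s$ consecutive operational nodes.* This has probability at most $nq^s\le n(1-p^3)^s$.
3. *The set $M$ misses a clause, and $s$ successive columns belonging to the first such clause each contain an operational node.* Given $M$, each column of that clause fails entirely with probability at least $p^3$, independently. So this event has probability at most $n(1-p^3)^s$.

Since $\beta\ge q^{g^3}$ and $n$ is polynomial in $g$, the total probability of these events is at most
$$\beta\Big(4^gq^{g^2}+2n(1-p^3)^{g^4}q^{-g^3}\Big)\le\beta/n^2$$
for large $g$. Outside them, every operational component has at most $3gs$ nodes, so $L\le3g^5n$. Always $L\le n^2$. Taking $\eta=3g^5n$ in (1) gives $\mathrm{OPT}\le3g^5n+1\le D$. □

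**Proof of Theorem 2** Membership follows from Proposition 1(b), and hardness from Proposition 4. □

## 6 Conclusion

We determined the complexity of both CVaR critical node problems for all fixed $1\le S\le S^*$ and rational $p,\alpha\in(0,1)$. Only the one-stage problem for operational nodes remains NP-complete, unless $\mathrm{NP}=\mathrm{PP}$. The others are $\mathrm{NP}^{\mathrm{PP}}$-complete. For connected pairs, at least two stages and a confidence level given in binary, approximating the optimal value is $\Sigma_2^p$-complete for factors up to $n^{1-\zeta}$. In that setting, even a deterministic polynomial-time algorithm with free access to an exact MIP solver cannot achieve such a factor, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

The proof of Theorem 2 uses a confidence level very close to 1. We do not know whether a constant-factor version holds for operational nodes with $S\ge2$, or for connected pairs with $S=1$.
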